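# Minimax Regret for Online Learning with LLM Experts from Limited Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider routing $T$ prompts with $d$ features to $K$ LLM experts when only $m$ rounds can be evaluated. Wei et al. (2026) bound the regret by $\tilde O(dT/\sqrt m)$ under full-information feedback and by $\tilde O(dT\sqrt{K/m})$ under bandit feedback. We find the minimax regret up to universal constants when $K\le d/2$, $d$ exceeds a constant and the budget is not too small. With full information and adaptively chosen prompts, it is $\Theta\big(T(K\log K)^{1/4}\sqrt{(d/m)\log(1+\sqrt m/d)}\big)$. For prompts fixed in advance, it is $\Theta\big(T\sqrt{d\log K\log n/n}\big)$, where $n=m$ with full information and $n=m/K$ with bandit feedback.

## 1 Introduction

No single large language model (LLM) answers every prompt best, so a service with several models has to learn where to send each prompt. Learning requires a judge to score responses, and the service can afford only a few scores.

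Wei et al. (2026) model this as a linear contextual problem. Each expert has its own parameter vector, and the learner may look up the rewards of $m$ past rounds of its choice. Their upper and lower bounds differ by about $\sqrt d$ with full information and by about $d/\sqrt K$ with bandit feedback. They ask for a better bandit lower bound.

We close both gaps. The answer depends on whether the prompts are *oblivious* (fixed in advance) or *adaptive* (chosen in response to the history). The table is for prompts in the unit ball, $2\le K\le d/2$, and $d$ above a universal constant. Here $C$ is also a universal constant.

| Feedback, prompts | Upper bound of Wei et al. | Minimax regret | Budget range |
|---|---|---|---|
| Full, adaptive | $dT\log T/\sqrt m$ | $T(K\log K)^{1/4}\sqrt{\frac dm\log\big(1+\frac{\sqrt m}d\big)}$ | $m\ge CK\log K$ |
| Full, oblivious | $dT\log T/\sqrt m$ | $T\sqrt{\frac{d\log K\log m}m}$ | $m\ge d^3$ |
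| Bandit, oblivious | $dT\sqrt{K/m}\,\log T$ | $T\sqrt{\frac{dK\log K\log(m/K)}m}$ | $m\ge Kd^3$ |

Our contributions are as follows.

1. For full information and adaptive prompts, we give an algorithm that attains the first rate (Theorem 3.1). The best earlier guarantee that we know is $\tilde O(T\sqrt{d\min\{d,K\}/m})$, which combines Wei et al. with online regression for each expert. The improvement is polynomial, even when $m=T$.
2. For full information and oblivious prompts, we show that the algorithm of Wei et al. already attains the second rate (Theorem 3.2).
3. For bandit feedback and oblivious prompts, we give an efficient deterministic algorithm that attains the third rate (Theorem 4.1). It also handles unequal evaluation costs.
4. We prove matching lower bounds in all three cases, including every logarithm (Theorems 3.3 and 4.2). They hold for learners that look back.

**Technical Novelty:** Jin (2026) discovered a $K^{1/4}$ price of adaptivity in linear bandits with one shared parameter. His algorithm aggregates finitely many corrected ridge predictors. Applied to routing, where the dimension is $dK$, it gives a factor $K^{3/4}$. We keep the idea of aggregation, but use a Gaussian continuum of ridge predictors trained on denoised labels. A short shift of this Gaussian centers all predictors on the true parameters, and no logarithm is lost in counting them.

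The lower bounds face the difficulty that all experts receive the same prompt. We build each prompt from the signs of a hidden expert's parameters, and repeat this at geometrically spaced scales. Appendix C credits the borrowed ingredients.

**Outline:** Section 2 defines the problem. Sections 3 and 4 treat full-information and bandit feedback. Appendix A covers variable costs, Appendix B contains the complete proofs, and Appendix C discusses related work.

## 2 Problem Setting

**Notation:** We write $[K]=\{1,\dots,K\}$, $\|x\|_A=\sqrt{x^\top Ax}$ and $u_+=\max\{u,0\}$. Unmarked norms are Euclidean and logarithms are natural. The symbols $O,\Omega,\Theta$ hide only universal constants. Ties are broken by the smallest index.

**Problem Formulation:** There are $K\ge2$ experts with unknown parameters $\theta_a\in\mathbb R^d$. In round $t\in[T]$ the learner sees a prompt $x_t\in\mathbb R^d$ and selects $a_t\in[K]$. The rewards are
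$$r_{t,a}=f_{t,a}+\eta_{t,a},\qquad f_{t,a}=\langle\theta_a,x_t\rangle .$$
The noise variables are independent and satisfy $\mathbb Ee^{u\eta_{t,a}}\le e^{u^2/2}$ for all $u\in\mathbb R$.

Oblivious prompts form an arbitrary fixed sequence that the learner does not know. An adaptive prompt may depend on the parameters and on all earlier prompts, actions, queries and observed rewards. We keep the assumption of Wei et al. throughout.

**Assumption 2.1.** For all $a,b,t$, we have $\|\theta_a\|\le1$, $\|x_t\|\le L$ and $f_{t,a}-f_{t,b}\le1$.

**Limited Feedback:** After acting in round $t$, the learner may query rounds $t'\le t$ that it has not yet queried. It can make at most $m\le T$ queries in total. A query returns the vector $r_{t'}$ in the full-information setting and the entry $r_{t',a_{t'}}$ in the bandit setting. The regret is
$$\mathsf{Reg}(T)=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_af_{t,a}-f_{t,a_t}.$$
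Our upper and lower bounds use, respectively,
$$D_\lambda(n)=d\log\Big(1+\frac{nL^2}{d\lambda}\Big),\qquad 
J(n)=\begin{cases}1+\big\lfloor\frac1{10}\log(n/d^2)\big\rfloor,&K\le d/2,\\ 1,&K>d/2.\end{cases}$$

## 3 Full-Information Feedback

### 3.1 Algorithm

Adaptive prompts can point along the estimation error of a single ridge regression. Our algorithm therefore keeps many perturbed regressions and learns which of them route well.

Set
$$\lambda=\min\{d,L\sqrt m\},\quad D=D_\lambda(m),\quad s=\Big(\frac{K(\lambda+D)}{D\log K}\Big)^{1/4},\quad \gamma=\frac4{3s}\sqrt{\frac{K(\lambda+D)}m}.$$
Index the *queried* rounds by $i=1,2,\dots$, and write $x_i,r_i$ for their prompts and rewards. Let
$$V_i=\lambda I+\sum_{k\le i}x_kx_k^\top,\qquad \hat\theta_{i,a}=V_i^{-1}\sum_{k\le i}x_kr_{k,a},\qquad y_{i,a}=\langle\hat\theta_{i,a},x_i\rangle .$$
We call $y_{i,a}$ a denoised label. A perturbation $\omega$ consists of vectors $\omega_{0,a}\in\mathbb R^d$ and scalars $\omega_{k,a}$, for $a\in[K]$ and $k\in[m]$. Its prior is $P=\mathcal N(0,s^2I)$. After $i-1$ queries, $\omega$ defines the estimates
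$$\theta^\omega_{i,a}=V_{i-1}^{-1}\Big(\sqrt\lambda\,\omega_{0,a}+\sum_{k<i}x_k(y_{k,a}+\omega_{k,a})\Big).\tag{1}$$
Let $\pi_i(\omega)=\arg\max_a\langle\theta^\omega_{i,a},x_i\rangle$ be its choice on the $i$th queried prompt. We weight perturbations by
$$\rho_i(d\omega)\propto\exp\Big(\gamma\sum_{k<i}r_{k,\pi_k(\omega)}\Big)P(d\omega).$$

**Algorithm 1 (`MixFullFeed`).** Start with $i=1$. In each round $t$:

1. Draw $\omega\sim\rho_i$ afresh and select $a_t=\arg\max_a\langle\theta^\omega_{i,a},x_t\rangle$.
2. Toss an independent coin with success probability $m/(2T)$.
3. If it succeeds and $i\le m$, query the current round and increase $i$ by one.

For oblivious prompts we use `LimFullFeed` of Wei et al. It selects greedily from the ridge estimates. In rounds $\lceil iT/m\rceil$, $i\in[m]$, it queries the unqueried prompt that most increases the determinant of the design matrix.

### 3.2 Main Results

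**Theorem 3.1.** For all $K,d,L$, all $m\le T$ and all adaptive prompts, `MixFullFeed` satisfies
$$\mathsf{Reg}(T)\le17\,T\,(K\log K)^{1/4}\sqrt{\frac dm\log\Big(1+\frac{L\sqrt m}d\Big)}+\frac{2T}m .$$

*Proof sketch.* For each expert, the denoised labels have total expected squared error $O(\lambda+D)$. A shift of $P$ with relative entropy $O(K(\lambda+D)/s^2)$ therefore cancels all label errors. Under the shifted law, the errors of (1) are centered Gaussians however the prompts were chosen. On the queried rounds, this law has regret $O(s\sqrt{mD\log K})$, and competing with it costs $O(\sqrt{mK(\lambda+D)}/s)$. Our $s$ balances the two terms. See Appendix B.1.

**Theorem 3.2.** For oblivious prompts, `LimFullFeed` with $\lambda=1$ satisfies
$$\mathsf{Reg}(T)=O\big(T\sqrt{D_1(m)\log K/m}\big).$$

Wei et al. remark that a factor $\sqrt d$ disappears when the prompts are known beforehand. The short proof in Appendix B.2 shows that they only need to be fixed.

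**Theorem 3.3.** There are universal constants $c_0,C_0>0$ with the following property. Let $L\ge1$, $d\ge C_0\log K$ and $d^2\le m\le T$. For every full-information learner, there are instances with standard Gaussian noise on which
$$\mathsf{Reg}(T)\ge c_0T\sqrt{\frac{d\,J(m)}m\,\log K}\qquad\text{(oblivious prompts)},$$
$$\mathsf{Reg}(T)\ge c_0T\sqrt{\frac{d\,J(m)}m\,\min\{d,\sqrt{K\log K}\}}\qquad\text{(adaptive prompts)}.$$

The proof is in Appendix B.4.

**Discussion:** Let $L=1$ and $K\le d/2$. The condition $d\ge C_0\log K$ holds once $d$ exceeds a constant. For $m\ge d^2$ we have $J(m)=\Theta(\log(1+\sqrt m/d))$, so Theorem 3.1 is tight.

For $CK\log K\le m<d^2$ with $C$ large enough, apply Theorem 3.3 on the first $\lfloor\sqrt m\rfloor$ coordinates. It gives $\Omega(T(K\log K/m)^{1/4})$, which again matches Theorem 3.1. For $m\ge d^3$ we have $J(m)=\Theta(\log m)$, so Theorem 3.2 is tight. This proves the first two rows of the table.

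Thus the regret grows polynomially in $K$ under adaptive prompts, although every query evaluates all experts. Once $K\log K\ge d^2$, the lower bound in Theorem 3.3 reaches $dT/\sqrt m$, the rate of Wei et al. up to their logarithm.

## 4 Bandit Setting

### 4.1 Algorithm

We use the layered elimination of Auer (2002) and Chu et al. (2011), and query only when a layer is too uncertain. Set $n=m/K$ and
$$\epsilon=2\sqrt{D_1(n)/n},\qquad \epsilon_j=2^j\epsilon,\qquad b_j=\epsilon_j\Big(1+\sqrt{2\log(4^jK)}\Big).$$
If $\epsilon>1$, the algorithm acts arbitrarily and never queries. Otherwise, let $\bar j$ be the largest $j$ with $\epsilon_j\le1$. For each layer $j\in\{0,\dots,\bar j\}$ and expert $a$, it keeps a separate ridge regression with $\lambda=1$, design matrix $V_{j,a}$ and estimate $\hat\theta_{j,a}$.

**Algorithm 2 (`LayerBanFeed`).** In round $t$, set $A_{\bar j}=[K]$. For $j=\bar j,\dots,0$:

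1. If some $a\in A_j$ has $\|x_t\|_{V_{j,a}^{-1}}>\epsilon_j$, select the first such $a$ and query the current round. Add the observation to regression $(j,a)$ only, and end the round.
2. Otherwise the round *passes* layer $j$. Set
$$A_{j-1}=\Big\{a\in A_j:\langle\hat\theta_{j,a},x_t\rangle\ge\max_{a'\in A_j}\langle\hat\theta_{j,a'},x_t\rangle-2b_j\Big\}.$$

If the round passes every layer, select any expert in $A_{-1}$ and do not query.

### 4.2 Main Results

**Theorem 4.1.** `LayerBanFeed` never exceeds its budget. For oblivious prompts it satisfies
$$\mathsf{Reg}(T)=O\Bigg(T\sqrt{\frac{dK\log K}m\log\Big(1+\frac{mL^2}{dK}\Big)}\Bigg).$$

*Proof sketch.* Layer $j$ makes at most $4^{-j}m/2$ queries. Its confidence failures cost $O(2^{-j}\epsilon)$ per round in expectation. Both contributions form geometric series, so the number of layers does not enter the bound. See Appendix B.3.

**Theorem 4.2.** Let $L\ge1$, $d\ge C_0\log K$ and $Kd^2\le m\le T$. For every bandit learner, there is an instance with oblivious prompts and standard Gaussian noise on which
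$$\mathsf{Reg}(T)\ge c_0T\sqrt{\frac{dK\log K}m\,J(m/K)} .$$

The proof is in Appendix B.4. The two theorems give the third row of the table. Wei et al. state a lower bound of $\Omega(TK/\sqrt m)$, using a construction with $K\le d$. Theorem 4.2 exceeds it by a factor of order $\sqrt{(d/K)\log K\cdot J(m/K)}$. The factor $\sqrt{\log K}$ is necessary even for $m=T$, in contrast with multi-armed bandits (Audibert and Bubeck, 2010).

## 5 Conclusions

We determined the minimax regret of routing with limited feedback in three settings. For oblivious prompts, bandit feedback has the same effect as dividing the budget by $K$. With full information, adaptive prompts replace $\sqrt{\log K}$ by $(K\log K)^{1/4}$. Algorithms 1 and 2 query only the current round, so in their settings looking back improves the minimax regret by at most a constant factor.

## Limitations

We do not know how to sample from $\rho_i$ in polynomial time, so Theorem 3.1 is a statistical guarantee only. The other two algorithms are efficient. The bounds match up to constants in the ranges of the table. For $K>d/2$, our lower bounds lose the logarithm of the budget. Their constants are far from optimized. We do not treat bandit feedback with adaptive prompts, and we report no experiments.

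# Appendix

## A Bandit Feedback with Variable Costs

Suppose that evaluating expert $a$ costs $c_a\ge1$, and that the total cost must not exceed $m\le T$. Let $\bar c=\sum_ac_a$ and run Algorithm 2 with $n=m/\bar c$. It respects the budget, and for oblivious prompts
$$\mathsf{Reg}(T)=O\Bigg(T\sqrt{\frac{d\,\bar c\log K}m\log\Big(1+\frac{mL^2}{d\,\bar c}\Big)}\Bigg).$$
The corresponding bound of Wei et al. is $\tilde O(dT\sqrt{\bar c/m})$. Appendix B.3 proves Theorem 4.1 in this generality.

## B Detailed Proofs

We use three standard facts.

**(F1)** Let $V_i=\lambda I+\sum_{k\le i}x_kx_k^\top$ with $\|x_k\|\le L$, and let $w_i=\|x_i\|_{V_{i-1}^{-1}}$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011) gives
$$\frac12\sum_{i\le N}\min\{1,w_i^2\}\le\sum_{i\le N}\frac{w_i^2}{1+w_i^2}\le\log\frac{\det V_N}{\det V_0}\le D_\lambda(N).$$
By Cauchy–Schwarz, $\sum_{i\le N}\min\{1,w_i\}\le\sqrt{2ND_\lambda(N)}$.

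**(F2)** The maximum of $K$ centered sub-Gaussian variables with variance proxy $v$ has expectation at most $\sqrt{2v\log K}$.

**(F3)** Consider ridge regression with $\lambda=1$ and a fixed design. For a fixed $x$, put $w=\|x\|_{V^{-1}}$. Then
$$\langle\hat\theta-\theta,x\rangle=-x^\top V^{-1}\theta+\sum_kx^\top V^{-1}x_k\,\eta_k .$$
If $\|\theta\|\le1$, the first term is at most $w$ in absolute value. The second is sub-Gaussian with variance proxy $w^2$.

### B.1 Proof of Theorem 3.1

**Step 1: Reduction to the queried rounds.** Let $\chi_t$ be the coin of round $t$, and let $I_t=\mathbf 1\{\sum_{t'<t}\chi_{t'}<m\}$. The sum of all coins has mean $m/2$ and variance at most $m/2$. By Chebyshev's inequality, $\Pr(I_t=0)\le2/m$. Since $\Delta_t\le1$ and $\chi_t$ is independent of $I_t\Delta_t$,
$$\mathsf{Reg}(T)\le\frac{2T}m(R+1),\qquad R=\mathbb E\sum_tI_t\chi_t\Delta_t.\tag{2}$$

From now on we index by queried rounds. If there are fewer than $m$, we append rounds with zero prompt and zero reward. Let $\mathbb E_i$ denote expectation given everything before the $i$th queried round, together with its time and prompt. The coin is independent of that round's action and noise. Hence, under $\mathbb E_i$, the noise is still sub-Gaussian and the action has law $p_{i,a}=\rho_i\{\omega:\pi_i(\omega)=a\}$. Therefore
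$$R=\mathbb E\sum_{i\le m}\big(\max_af_{i,a}-\langle p_i,f_i\rangle\big).$$

**Step 2: The denoised labels are accurate.** Let $\zeta_{i,a}=y_{i,a}-f_{i,a}$. We claim that for each $a$,
$$\mathbb E\sum_{i\le m}\zeta_{i,a}^2\le\lambda+2D.\tag{3}$$
Drop the index $a$ and define
$$e_i=\langle\hat\theta_{i-1}-\theta,x_i\rangle,\qquad \ell_i=\|x_i\|^2_{V_i^{-1}}=\frac{w_i^2}{1+w_i^2},\qquad \Phi_i=\|\hat\theta_i-\theta\|_{V_i}^2 .$$
The update $\hat\theta_i=\hat\theta_{i-1}+V_i^{-1}x_i(\eta_i-e_i)$ gives
$$\zeta_i=(1-\ell_i)e_i+\ell_i\eta_i,\qquad \Phi_i=\Phi_{i-1}+e_i^2+2e_i(\eta_i-e_i)+\ell_i(\eta_i-e_i)^2 .$$
Since $\mathbb E_i\eta_i=0$, $\mathbb E_i\eta_i^2\le1$ and $0\le\ell_i\le1$,
$$\mathbb E_i\zeta_i^2\le(1-\ell_i)e_i^2+\ell_i,\qquad \mathbb E_i\Phi_i\le\Phi_{i-1}-(1-\ell_i)e_i^2+\ell_i .$$
Add these inequalities and sum over $i$. Then (3) follows from $\Phi_0\le\lambda$ and (F1).

**Step 3: A good distribution in hindsight.** Fix the whole trajectory. Define
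$$\omega^*_{0,a}=\sqrt\lambda\,\theta_a,\qquad \omega^*_{k,a}=-\zeta_{k,a},\qquad Q=\mathcal N(\omega^*,s^2I).$$
By (3),
$$\mathbb E\,\mathrm{KL}(Q\|P)=\frac{\mathbb E\|\omega^*\|^2}{2s^2}\le\frac{K(\lambda+D)}{s^2}.\tag{4}$$
Substitute $\omega=\omega^*+s\xi$ in (1), with $\xi$ standard Gaussian. This gives
$$\theta^\omega_{i,a}=\theta_a+sV_{i-1}^{-1}\Big(\sqrt\lambda\,\xi_{0,a}+\sum_{k<i}x_k\xi_{k,a}\Big).$$
So under $Q$ we have $\langle\theta^\omega_{i,a},x_i\rangle=f_{i,a}+g_a$, where $g_a\sim\mathcal N(0,s^2w_i^2)$.

If $a^*$ is optimal for $x_i$, then $f_{i,a^*}-f_{i,\pi_i}\le\max_ag_a-g_{a^*}$. By (F2) and Assumption 2.1, the $Q$-mean of this gap is at most $\min\{1,sw_i\sqrt{2\log K}\}$. Since $s\sqrt{2\log K}\ge1$, (F1) gives, on every trajectory,
$$\mathbb E_{\omega\sim Q}\sum_{i\le m}\big(\max_af_{i,a}-f_{i,\pi_i(\omega)}\big)\le2s\sqrt{mD\log K}.\tag{5}$$

**Step 4: Competing with $Q$.** Define
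$$Z=\int e^{\gamma\sum_ir_{i,\pi_i(\omega)}}P(d\omega),\qquad Z'=\int e^{-\gamma\sum_i\eta_{i,\pi_i(\omega)}}P(d\omega).$$
The variational inequality $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F$ holds on each trajectory, so $Q$ may depend on the data. Apply it to both exponents and add:
$$\gamma\,\mathbb E_{\omega\sim Q}\sum_if_{i,\pi_i(\omega)}\le2\,\mathrm{KL}(Q\|P)+\log Z+\log Z'.\tag{6}$$

For fixed $\omega$, the choice $\pi_i(\omega)$ is determined before the $i$th noise vector is drawn. Hence $\mathbb E\log Z'\le\log\mathbb EZ'\le m\gamma^2/2$.

By the definition of $\rho_i$, we have $Z=\prod_i\sum_ap_{i,a}e^{\gamma r_{i,a}}$. The entries of $f_i$ lie in an interval of length one. Jensen's inequality and Hoeffding's lemma give
$$\mathbb E_i\log\sum_ap_{i,a}e^{\gamma r_{i,a}}\le\frac{\gamma^2}2+\log\sum_ap_{i,a}e^{\gamma f_{i,a}}\le\gamma\langle p_i,f_i\rangle+\frac{5\gamma^2}8 .$$
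Take expectations in (6) and use (4) and (5):
$$R\le2s\sqrt{mD\log K}+\frac{2K(\lambda+D)}{\gamma s^2}+\frac{9m\gamma}8=5\sqrt m\,\big(K\log K\cdot D(\lambda+D)\big)^{1/4}.$$

Finally, let $\Lambda=\log(1+L\sqrt m/d)$. Both possible values of $\lambda$ satisfy $\lambda\le d\Lambda/\log2$ and $D\le2d\Lambda$. Thus $D(\lambda+D)\le7d^2\Lambda^2$. The theorem follows from (2) and $10\cdot7^{1/4}<17$. ∎

### B.2 Proof of Theorem 3.2

The queries of `LimFullFeed` depend only on the prompts, so its design is fixed. Let $t_i=\lceil iT/m\rceil$. Let $V_{i-1}$ be the design matrix before the $i$th query, and let $w_i$ be the $V_{i-1}^{-1}$-norm of the prompt that this query selects.

Consider a round $t\in(t_{i-1},t_i]$. It is a candidate for the $i$th query, and $\det(V+xx^\top)=(1+\|x\|^2_{V^{-1}})\det V$. Hence $\|x_t\|_{V_{i-1}^{-1}}\le w_i$.

Since the choice is greedy, $\Delta_t$ is at most the prediction error of $a_t$ minus that of the optimal expert. By (F2) and (F3),
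$$\mathbb E\Delta_t\le\min\{1,(2+\sqrt{2\log K})w_i\}.$$
Each interval has at most $2T/m$ rounds. By (F1),
$$\mathsf{Reg}(T)\le\frac{2T}m\big(2+\sqrt{2\log K}\big)\sqrt{2mD_1(m)}.\qquad∎$$

### B.3 Proof of Theorem 4.1

We use the costs of Appendix A; the theorem is the case $c_a=1$. We must show that $\mathsf{Reg}(T)=O(T\epsilon\sqrt{\log K})$. This is trivial for $\epsilon>1$, so assume $\epsilon\le1$.

**Step 1: Budget.** Let $N_{j,a}$ be the final number of observations in regression $(j,a)$, and let $C_j=\sum_ac_aN_{j,a}$. Each observation had width above $\epsilon_j$ when it was added. So (F1) gives $N_{j,a}\epsilon_j^2/2\le D_1(N_{j,a})$. By concavity of $D_1$,
$$C_j\epsilon_j^2/2\le\bar c\,D_1(C_j/\bar c).$$
The ratio $D_1(u)/u$ is decreasing. Thus $C_j\ge m$ would imply $\epsilon_j^2/2\le D_1(n)/n=\epsilon^2/4$, which is false. Hence $C_j<m$, and
$$\sum_aN_{j,a}\le C_j\le2\bar c\,D_1(n)/\epsilon_j^2=4^{-j}m/2.\tag{7}$$
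The total cost is at most $2m/3$.

**Step 2: Estimation errors.** If round $t$ passes layer $j$, let
$$X_{t,j}=\max_{a\in A_j}\big(|\langle\hat\theta_{j,a}-\theta_a,x_t\rangle|-b_j\big)_+ .$$
Otherwise let $X_{t,j}=0$.

Fix $j$. Let $H$ be the set of (round, expert) pairs queried by the layers above $j$ during the whole run. These layers read no other rewards. So for each set $H_0$, the event $\{H=H_0\}$ depends only on the noise indexed by $H_0$. Given $H$ and its noise, the remaining noise variables therefore keep their product law.

Under this conditioning, the sets $A_j$ of all rounds are fixed. So are the queries of layer $j$, because its test uses only widths. These queries lie outside $H$, and (F3) applies.

If $\xi$ is sub-Gaussian with variance proxy $\epsilon_j^2$ and $u\ge1$, integrating the tail gives $\mathbb E(|\xi|-u\epsilon_j)_+\le2\epsilon_je^{-u^2/2}$. Take $u=\sqrt{2\log(4^jK)}$ and sum over experts:
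$$\mathbb EX_{t,j}\le2\epsilon_j4^{-j}=2^{1-j}\epsilon.\tag{8}$$

**Step 3: Regret.** Let $M_j=\max_{a\in A_j}f_{t,a}$, and suppose that round $t$ passes layer $j$. All estimates in $A_j$ have error at most $b_j+X_{t,j}$. The empirical leader survives, and the best expert of $A_j$ is removed only if its estimate trails by more than $2b_j$. Hence
$$M_j-M_{j-1}\le2X_{t,j},\qquad M_j-f_{t,a}\le4b_j+2X_{t,j}\quad\text{for all }a\in A_{j-1}.$$

If $j$ is the last layer passed, it follows that $\Delta_t\le4b_j+2\sum_kX_{t,k}$. If no layer is passed, then $\Delta_t\le1\le4b_{\bar j+1}$. Unqueried rounds pass layer $0$. By (7), (8) and $m\le T$,
$$\mathsf{Reg}(T)\le8\epsilon T+4b_0T+2m\sum_{j\ge0}4^{-j}b_{j+1}=O\big(T\epsilon\sqrt{\log K}\big).\qquad∎$$

### B.4 Proof of Theorems 3.3 and 4.2

We prove the three bounds together. Let $n=m$ for full information and $n=m/K$ for bandit feedback. In both cases $n\ge d^2$, and the learner observes at most $Kn$ scalar rewards. Let $\psi=\log K$ for oblivious prompts and $\psi=\sqrt{K\log K}$ for adaptive prompts.

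Take $C_0=3\cdot10^5$, and let $\tau>0$ be a sufficiently small universal constant. Set
$$q=\min\{\lfloor d/2\rfloor,\lceil10^5\psi\rceil\},\quad G=\Big\lfloor\frac d{2q}\Big\rfloor,\quad J=J(n),\quad S=GJ,\quad \delta^2=\frac{\tau S}n,\quad \sigma=\frac{2^{-16}}{\sqrt d}.$$
Then $q\ge10^5\log K$ and $G\ge d/(4q)$. Since $\delta q\ge\frac12\sqrt{\tau dqJ/n}$, it suffices to prove a lower bound of $T\delta q/64$.

We need two more parameters:

- With full information, $B=\min\{\lfloor K/2\rfloor,q^2\}$ and $h=1$.
- With bandit feedback, $B=\lfloor K/2\rfloor$ and $h=\lceil\sqrt K/4\rceil$.

For a universal constant $C_1$ that does not depend on $\tau$,
$$J\,10^{4(J-1)}\le\frac n{d^2},\qquad SB\le T,\qquad \frac h{K/2+1}\le\min\Big\{\frac12,\frac1{\sqrt K}\Big\},\qquad \frac{q^2m}{nBh}\le C_1\log K.\tag{9}$$

The first inequality uses $J\le2^{J-1}$ and $2\cdot10^4\le e^{10}$. The second follows from $SB\le d^2J\le m$ with full information and $SB\le dJK\le m$ with bandit feedback. For the third, either $h=1$, or $K>16$ and $h\le\sqrt K/2$. The left side of the fourth is at most $\max\{1,3q^2/K\}$ with full information and at most $12q^2/\sqrt K$ with bandit feedback. Both are $O(\log K)$.

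We bound the average regret on a random instance whose definition does not use the learner's random seed. So we may fix the seed and average over it at the end. On inputs that violate Assumption 2.1, we extend the learner in any way that respects the budget.

**Step 1: The instance.** Let $\Gamma_0,\dots,\Gamma_{J-1}$ be independent $K\times Gq$ standard Gaussian matrices. Split the columns into $G$ groups of size $q$. Let $g_{a,i,j}\in\mathbb R^q$ be the part of row $a$ of $\Gamma_j$ in group $i$.

Let $\phi_a$ be row $a$ of $\sigma\sum_j100^{-j}\Gamma_j$. If $K\le d/2$, set $\theta_a=(\phi_a,\mathbf e_a/2)$, where $\mathbf e_a$ is the $a$th basis vector of $\mathbb R^K$. Otherwise set $\theta_a=\phi_a$. All vectors are padded with zeros to dimension $d$.

There are $S$ *stages* $(i,j)$, taken in lexicographic order. Each stage has $B$ *blocks* of $\lfloor T/(SB)\rfloor$ rounds. The blocks cover $T'\ge T/2$ rounds, and the remaining prompts are zero. In each stage, independently of everything else, draw $B$ experts uniformly without replacement and *plant* one in each block.

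Consider a block of stage $(i,j)$ with planted expert $A$. Write
$$g_a=g_{a,i,j},\qquad u_a=\sum_{k\ge j}100^{j-k}g_{a,i,k}.$$
Then $u_a\sim\mathcal N(0,vI_q)$ with $v\le2$. Let $\mathcal G$ consist of the learner's history before the block, the experts planted earlier, and the Gaussian vectors of all earlier stages. Let $\mu_a$ and $\Sigma_a$ be the mean and covariance of $g_a$ given $\mathcal G$. Define
$$z=\operatorname{sign}(\xi),\qquad \xi=\begin{cases}g_A&\text{(oblivious case)},\\ \Sigma_A^{-1/2}(g_A-\mu_A)&\text{(adaptive case)}.\end{cases}$$

Let $x'\in\mathbb R^{Gq}$ equal $100^j\delta z/\sigma$ on group $i$ and zero elsewhere. If $K\le d/2$, every prompt of the block is
$$x=\Big(x',\ -2\sigma\sum_{k<j}100^{-k}\Gamma_kx'\Big).$$
Otherwise $j=0$ and $x=x'$. The second component cancels the earlier scales. In both cases $x$ is a function of $(\mathcal G,z)$, and
$$\langle\theta_a,x\rangle=\delta\langle z,u_a\rangle\qquad\text{for all }a.\tag{10}$$

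**Step 2: The instance is usually admissible.** Let $U=\sum_j100^{-j}\|\Gamma_j\|_{\rm op}$ if $K\le d/2$. Otherwise let $U$ be the largest row norm of $\Gamma_0$.

A $k\times r$ standard Gaussian matrix has expected operator norm at most $\sqrt k+\sqrt r$ (Davidson and Szarek, 2001). Also, for $K$ standard Gaussian vectors $g'_a\in\mathbb R^r$, the identity $\mathbb Ee^{\|g'_a\|^2/4}=2^{r/2}$ gives
$$\mathbb E\max_a\|g'_a\|^2\le4\log K+3r/2.\tag{11}$$
In both cases $\mathbb EU\le2\sqrt d$. By Markov's inequality, the event $\mathcal A=\{\sigma U\le1/2\}$ fails with probability at most $2^{-14}$.

On $\mathcal A$ we have $\|\theta_a\|\le1$. By (9), for every sign vector $z$,
$$\|x\|^2\le2\|x'\|^2\le2^{32}\tau\,\frac{d^2J\,10^{4(J-1)}}n\le2^{32}\tau\le\frac14 .$$
So Assumption 2.1 holds on $\mathcal A$.

**Step 3: The learner knows little about the next planted expert.** Fix a block of stage $(i,j)$. Let $F$ be the set of experts not planted earlier in this stage. Then $|F|\ge K/2+1$. Given $\mathcal G$, the expert $A$ is uniform on $F$ and independent of the parameters.

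Rewards of prompts from earlier groups have means determined by $\mathcal G$. A prompt from stage $(i,j')$, with $j'\le j$ and sign vector $z'$, gives expert $a$ the reward
$$(\text{a term determined by }\mathcal G)+100^{j'-j}\delta\langle z',u_a\rangle+\mathcal N(0,1).\tag{12}$$
This covers every query available up to the end of the block, including those that look back.

The posterior density of the unrevealed Gaussian vectors is proportional to a product of three kinds of factors: their prior densities, the likelihoods (12), and the sign constraints from earlier blocks of this stage. Each factor involves one expert, and the sign constraints involve only experts outside $F$. Thus the experts are independent given $\mathcal G$, and those in $F$ have Gaussian posteriors with covariance at most the prior covariance. For $a\in F$, the moments $\mu_a,\Sigma_a$ are explicit functions of the observed history and the earlier stages' vectors. The adaptive prompts are therefore legitimate.

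Let $W_a$ be the sum of $100^{2(j'-j)}$ over the observations (12) of expert $a$ made before the block. For $a\in F$, the diagonal block of the posterior precision that belongs to $g_a$ is
$$I+\delta^2\sum100^{2(j'-j)}z'z'^\top .$$
The marginal precision $\Sigma_a^{-1}$ is a Schur complement, so it is at most this block. Hence
$$\Sigma_a\preceq I,\qquad \operatorname{tr}(\Sigma_a^{-1}-I)\le q\delta^2W_a .$$

From now on, $\overline{\mathbb E}$ and $\overline{\Pr}$ also average over a uniformly chosen round $t\le T'$, and all block quantities refer to the block of $t$. Each scalar observation has total weight at most $2$ across the stages, so $\overline{\mathbb E}\sum_aW_a\le2Kn/S$. Since $A$ is uniform on $F$, we get $\overline{\mathbb E}W_A\le4n/S$. Therefore
$$\overline{\mathbb E}\operatorname{tr}(\Sigma_A^{-1}-I)\le4\tau q.\tag{13}$$
Since $g_A$ is unconditionally standard Gaussian, we also have
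$$\overline{\mathbb E}\|\mu_A\|^2=\overline{\mathbb E}\operatorname{tr}(I-\Sigma_A)\le4\tau q.\tag{14}$$

**Step 4: The learner often misses the planted expert.** We show that
$$\overline{\Pr}(a_t\ne A)\ge1/8.\tag{15}$$
Let $N=\lfloor8m/(SB)\rfloor$ and $N_0=\lfloor N/h\rfloor$. On every trajectory, the learner makes more than $N$ queries in at most one eighth of the blocks.

Fix $t$ and $\mathcal G$. For $a\in F$, let $P_a$ be the law of the block given $A=a$. Under the reference law $P_0$, the parameters follow their posterior and $z$ is uniform and independent of them.

Let $Y_a$ record $z$ and the answers received in this block before $a_t$ is selected. We cut this record just before the earlier of

1. the $(N+1)$st query of the block;
2. the $(N_0+1)$st query of the block that returns a reward of expert $a$.

Let $E_a$ be the event that either no cut occurs and $a_t=a$, or the record is cut by rule 2 at one of the first $N$ queries. This event is determined by $Y_a$. It holds whenever $a_t=a$ and the block has at most $N$ queries.

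At most $h$ of the events $E_a$ hold simultaneously. With full information, $N_0=N$ and the second alternative is impossible. With bandit feedback, it holds for at most $N/(N_0+1)<h$ experts. Put $p=\overline{\mathbb E}P_A(E_A)$ and $p_0=\overline{\mathbb E}P_0(E_A)$. Using (9),
$$\overline{\Pr}(a_t=A)\le p+\tfrac18,\qquad p_0\le\min\{\tfrac12,K^{-1/2}\}.\tag{16}$$

We now bound the relative entropy between the laws of $Y_a$ under $P_a$ and $P_0$. By the chain rule it has two parts.

*The sign vector.* In the adaptive case $z$ is uniform under $P_a$, so it contributes zero. In the oblivious case, data processing bounds its contribution by
$$\mathrm{KL}\big(\mathcal N(\mu_a,\Sigma_a)\,\|\,\mathcal N(0,I)\big)=\tfrac12\big(\|\mu_a\|^2-\operatorname{tr}(I-\Sigma_a)+\log\det\Sigma_a^{-1}\big).$$
By (13), (14) and $\log\det M\le\operatorname{tr}(M-I)$, the average of this quantity at $a=A$ is at most $2\tau q$. This is $O(\tau\log K)$, because $q=O(\log K)$ in the oblivious case.

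*The answers given $z$.* Couple the two laws so that all experts other than $a$ have the same parameters. Expert $a$ has $u_a$ drawn from $P_a(\cdot\mid z)$ under the first law, and an independent posterior draw $u'_a$ under the second.

By (12), at most $N_0$ recorded rewards have different means. Each difference is at most $\delta\sqrt q\,\|u_a-u'_a\|$. After averaging over $z\sim P_a$, the vectors $u_a,u'_a$ are independent posterior draws with covariance at most $2I$. By joint convexity of relative entropy, the answers contribute at most
$$\frac{N_0\delta^2q}2\,\mathbb E\|u_a-u'_a\|^2\le2N_0\delta^2q^2\le16\tau\frac{q^2m}{nBh}\le16C_1\tau\log K.$$

Let $\mathrm{kl}$ denote binary relative entropy. Data processing and joint convexity now give $\mathrm{kl}(p,p_0)=O(\tau\log K)$. For small $\tau$, this is less than $\frac1{12}\log K$.

On the other hand, $\mathrm{kl}(\frac34,y)-\frac16\log\frac1y$ is decreasing on $(0,\frac12]$ and positive at $y=\frac12$. So by (16), $p\ge\frac34$ would imply $\mathrm{kl}(p,p_0)\ge\frac1{12}\log K$. Hence $p<\frac34$, and (15) follows from (16).

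**Step 5: Missing the planted expert is costly.** Let $\kappa=\sqrt{2/\pi}$ and $M=(\max_{a\ne A}\langle z,u_a\rangle)_+$. We have $\langle z,u_A\rangle\ge\|\xi\|_1-\|u_A-\xi\|_1$. By (10) and $\Delta_t\ge0$,
$$\Delta_t/\delta\ge\kappa q\,\mathbf 1\{a_t\ne A\}-\big|\|\xi\|_1-\kappa q\big|-\|u_A-\xi\|_1-M.\tag{17}$$
We bound the three subtracted terms.

- The vector $\xi$ is standard Gaussian in both cases. So $\overline{\mathbb E}\big|\|\xi\|_1-\kappa q\big|\le\sqrt q\le0.004q$.
- From the definition of $u_A$, we have $\overline{\mathbb E}\|u_A-g_A\|_1\le0.01q$. In the oblivious case $g_A=\xi$. In the adaptive case $g_A-\xi=\mu_A+(\Sigma_A^{1/2}-I)\xi$ and $(I-\Sigma_A^{1/2})^2\preceq I-\Sigma_A$. Then (14) gives $\overline{\mathbb E}\|g_A-\xi\|_1\le q\sqrt{8\tau}\le0.01q$. Thus $\overline{\mathbb E}\|u_A-\xi\|_1\le0.02q$.
- Given $t$ and $A$, the vector $z$ is independent of $(u_a)_{a\ne A}$. This is immediate in the oblivious case. In the adaptive case it holds because $z$ is uniform given $\mathcal G$, $A$ and the other experts' parameters. By (F2), $\overline{\mathbb E}M\le2\sqrt{q\log K}\le0.007q$.

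Since $\kappa/8>0.099$, (15) and (17) give $\overline{\mathbb E}\Delta_t\ge\delta q/16$.

It remains to restrict to $\mathcal A$. By (10), $\Delta_t\le2\delta\sqrt q\max_a\|u_a\|$. So (11) gives $\overline{\mathbb E}\Delta_t^2\le16\delta^2q^2$. By Cauchy–Schwarz,
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_t\Delta_t\Big]\ge T'\delta q\Big(\frac1{16}-4\cdot2^{-7}\Big)\ge\frac{T\delta q}{64}.$$
Average this over the learner's seed. Then some realization of the matrices in $\mathcal A$ and of the planted experts has expected regret at least $T\delta q/64$. This realization fixes the parameters. In the oblivious case it also fixes the whole prompt sequence. ∎

## C Related Work

**Limited feedback.** The model and `LimFullFeed` are due to Wei et al. (2026). Querying by independent coin tosses comes from label-efficient prediction (Cesa-Bianchi et al., 2005). Efroni et al. (2021) query when a confidence width exceeds a level set by the budget, and Algorithm 2 follows this principle. Their $\Omega(dT/\sqrt m)$ lower bound uses the cube as the action set and does not cover routing.

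**Oblivious contexts.** The layers and the conditioning argument in Appendix B.3 are from Auer (2002) and Chu et al. (2011). Li et al. (2019) introduce variable confidence levels for these layers. Their algorithm, run in dimension $dK$ on randomly queried rounds, gives the third rate of our table up to iterated logarithms. Theorem 4.1 removes those factors.

Li et al. also show that a factor $\sqrt{\log K\log T}$ is necessary in linear bandits. Our use of growing scales follows their idea of making the elliptical potential lemma tight. Their instances choose the features of each action freely, which is impossible when all experts share one prompt.

**Adaptive contexts.** The closest work is Jin (2026). For a shared parameter, bandit feedback, $K\le d$ and no budget, he proves an upper bound of $O(K^{1/4}\sqrt{dT}\log^{3/4}T)$ and, for $T\ge d^2$, a lower bound of $\Omega(K^{1/4}\sqrt{dT})$. We use three of his ideas: trading the accuracy of a family of predictors against its complexity, whitening the posterior error to hide a planted index, and tracking the trace of the posterior precision.

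In routing there are $dK$ unknowns and a full-information query returns $K$ rewards, so neither of his bounds gives the rate here. Greedy selection with a separate online regression for each expert gives $\tilde O(T\sqrt{dK/m})$ after random querying, because it bounds the largest squared error by the sum over experts.

Ridge regression on randomly perturbed labels appears in Kveton et al. (2019). Regression on the predictions of an online learner appears in Abbasi-Yadkori et al. (2012). Algorithm 1 combines these two devices to define the prior for exponential weights.
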